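\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mis}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}

\title{Tight Running Times for Quadratic Optimization over Couplings and the Gromov-Wasserstein Problem at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein problem compares two metric measure spaces through the coupling that best preserves their distances. It was recently shown to be NP-Hard. We determine how its running time depends on the required accuracy. Consider $n$-point spaces of diameter at most one, any loss $|d_X^q-d_Y^q|^p$, and additive error $\epsilon=n^{-\gamma}$. Under the Gap Exponential Time Hypothesis, the optimal running time is $n^{\Theta(n)}$ for $1/2\le\gamma<1$ and $n^{\Theta(1/\epsilon)}$ for $1<\gamma<\beta$. Here $\beta$ is $4/3$, $6/5$ or $10/9$, depending on the loss. Under the Exponential Time Hypothesis alone, error $n^{-3}$ requires time $2^{\Omega(n^\beta)}$. Hence for every such loss, including the usual ones with $p\in\{1,2\}$, the problem is strictly harder than the Quadratic Assignment Problem that it relaxes. For $p=q=2$ we match the last bound by an exact algorithm, which settles every accuracy $\gamma\ge1/2$ other than $\gamma=1$.
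\end{abstract}

\section{Introduction}

Optimal transport (OT) looks for the cheapest way of turning one probability distribution into another. For distributions $\mu$ and $\nu$ on finite sets $X$ and $Y$, it minimizes a linear cost over the set of \emph{couplings}
$$
\Pi(\mu,\nu):=\{\pi\in\mathbb{R}^{X\times Y}:\ \pi\mathbf{1}=\mu,\ \pi^T\mathbf{1}=\nu,\ \pi\ge0\}.
$$
This is a linear program, and it has an optimal solution with fewer than $|X|+|Y|$ nonzero entries.

{\bf Transport without a common ambient space.} When $X$ and $Y$ only carry their own metrics $d_X$ and $d_Y$, a coupling can be judged by how much it distorts distances. This is the Gromov-Wasserstein (GW) problem of M\'emoli \cite{Memoli}. Fix rational numbers $p,q\ge1$, let $L(x,y):=|x^q-y^q|^p$, and define
\begin{equation}\label{eq:gw}
\GW:=\min_{\pi\in\Pi(\mu,\nu)}E(\pi),\qquad
E(\pi):=\sum_{ijkl}L\big(d_X(i,j),d_Y(k,l)\big)\,\pi_{ik}\pi_{jl}.
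\end{equation}
The GW distance is $\frac12\GW^{1/p}$.

\subsection{Computing the Gromov-Wasserstein distance to a given accuracy}

An \emph{instance of size $n$} consists of two $n$-point metric spaces of diameter at most one, with rational distances and masses. Zero masses are allowed, so smaller instances can be padded. To solve an instance \emph{with error $\epsilon$} is to output a number within $\epsilon$ of $\GW$. Algorithms are deterministic, and running times omit factors polynomial in the input length. Logarithms are to base two, and constants may depend on $p$ and $q$.

{\bf Computational complexity of \eqref{eq:gw}.} Soh \cite{Soh} proved that \eqref{eq:gw} is NP-Hard for $p=q=2$, by a reduction from Hamiltonian Cycle. Independently, Breitung, Gervens and P\"orzgen \cite{BGP} proved NP-Hardness for $q=1$ and every $p$. These results leave open how much time the problem needs. In particular, the instances in \cite{Soh} have an optimal coupling that is a permutation, so they can be solved in time $n!$. We show that general instances are much harder. Put
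$$
\beta:=\begin{cases}4/3&\text{if }q\ge2,\\ 10/9&\text{if }(p,q)=(2,1),\\ 6/5&\text{otherwise.}\end{cases}
$$
Our main result, Theorem \ref{thm:main}, gives the following bounds for error $\epsilon=n^{-\gamma}$. The lower bounds assume Gap-ETH, and for $\gamma\ge3$ they need only ETH.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Accuracy & Time required & Time sufficient\\ \hline
$1/2\le\gamma<1$ & $n^{\Omega(n)}$ & $n^{O(n)}$\\
$1<\gamma<\beta$ & $n^{\Omega(1/\epsilon)}$ & $n^{O(1/\epsilon)}$\\
$\gamma\ge\beta$ & $2^{\Omega(n^\beta)}$ & $2^{O(n^{4/3})}$ when $p=q=2$\\ \hline
\end{tabular}
\end{center}
So the order of the exponent is unchanged as the error falls from $n^{-1/2}$ to nearly $1/n$, and it then grows in proportion to $1/\epsilon$.

Two gaps remain. At $\gamma=1$ our bounds are $n^{\Omega(n)}$ and $n^{O(n\log n)}$. For losses other than $p=q=2$ we do not claim that $\beta$ is optimal. Note also that our hard instances have non-uniform measures, unlike those of \cite{BGP,Soh}.

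\subsection{Related problems and complexity assumptions}

{\bf The stability number.} Let $\G=(\mathcal V,\mathcal E)$ be a graph with adjacency matrix $A_\G$ and stability number $\alpha(\G)$. The theorem of Motzkin and Straus \cite{MS} states that
\begin{equation}\label{eq:ms}
\bx^T(I+A_\G)\bx\ \ge\ (\mathbf 1^T\bx)^2/\alpha(\G)\qquad\text{for all }\bx\ge0,
\end{equation}
with equality when $\bx$ is uniform on a maximum stable set. Our main reduction stores the coordinates of $\bx$ in the entries of a coupling. The graph can therefore have many more vertices than the spaces have points.

{\bf The Quadratic Assignment Problem.} The QAP minimizes a quadratic function over permutation matrices. It can be solved in time $n!$, and it requires time $n^{\Omega(n)}$ under ETH \cite{Cygan}. For bounded coefficients, additive error $\epsilon n^2$ can be achieved in time $n^{O(\epsilon^{-2}\log n)}$ \cite{AFK}. We study the range $\epsilon\le n^{-1/2}$, where that bound no longer improves on enumeration.

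{\bf The Exponential Time Hypotheses.} We use ETH \cite{IPZ} and Gap-ETH \cite{Dinur,MR} through the following standard consequences, which come from sparsification and the linear-size reductions of \cite{PY}. In each statement $c_0,\zeta,\Delta_0$ are suitable positive constants.
\begin{itemize}
\item[(H1)] Under ETH, time $2^{c_0N}$ does not suffice to decide satisfiability of 3-CNF formulas with $N$ clauses in which each variable occurs at most $\Delta_0$ times.
\item[(H2)] Under Gap-ETH, this remains true under the promise that either the formula is satisfiable or every assignment violates at least $\zeta N$ clauses.
\item[(H3)] Under Gap-ETH, time $2^{c_0N}$ does not suffice to estimate within $\zeta N$ the maximum cut of an $N$-vertex graph of maximum degree at most $\Delta_0$.
\end{itemize}

\section{Quadratic Optimization over Couplings}

We begin with algorithms. Consider the more general problem
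\begin{equation}\label{eq:qp}
\min_{\pi\in\Pi(\mu,\nu)}\ E(\pi),\qquad E(\pi):=\sum_{ijkl}C_{ijkl}\,\pi_{ik}\pi_{jl},
\end{equation}
where $|X|=|Y|=n$ and the $C_{ijkl}\in[0,1]$ are rational. We regard the support of a coupling as a bipartite graph on $X\sqcup Y$. Putting alternating signs $\pm1$ on a cycle gives a matrix with zero row and column sums, which we call a \emph{cycle direction}.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ and integer $r\ge2$, problem \eqref{eq:qp} can be solved with error $\epsilon$ in time $n^{O(r/\epsilon+n^{1+1/r})}$.
\end{theorem}

The theorem applies to \eqref{eq:gw} after rounding the coefficients. Its proof uses the following standard fact about quadratic programs.

\begin{lemma}\label{lem:faces}
Let $\mathcal F$ be a family of bipartite graphs closed under deleting edges. Among the couplings with support in $\mathcal F$, let $\pi$ be a minimizer of $E$ whose support $S$ is minimal. Then $E(Z)>0$ for every nonzero matrix $Z$ that is supported in $S$ and has zero row and column sums. Moreover, $E(\pi)$ can be computed in polynomial time per member of $\mathcal F$.
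\end{lemma}

\begin{proof}
The quadratic polynomial $t\mapsto E(\pi+tZ)$ has a local minimum at $0$, and its leading coefficient is $E(Z)$. If $E(Z)\le0$, the polynomial is therefore constant. Increasing $t$ until an entry vanishes would then contradict minimality.

It follows that $\pi$ is the unique stationary point of $E$ on the affine space of matrices supported in $S$ with marginals $\mu,\nu$. For each member of $\mathcal F$ we solve this linear system, keep the solution if it is unique and nonnegative, and return the best value found.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\tau=\epsilon/(2r)$, and let $\pi$ minimize
$$
E(\pi)+2r\sum_{ik}\pi_{ik}\max\{\tau-\pi_{ik},0\}
$$
over all couplings. The added term lies in $[0,\epsilon]$, so $E(\pi)$ is within $\epsilon$ of the optimum.

Call an entry \emph{light} if it lies in $(0,\tau)$. Suppose that some light entries form a cycle of length $\ell\le2r$. Along its cycle direction the penalized objective is locally quadratic, with leading coefficient at most $\ell^2/2-2r\ell<0$. This is impossible at a minimum. A graph on $2n$ vertices with no cycle of length at most $2r$ has at most $(2n)^{1+1/r}+2n$ edges \cite{AHL}, and at most $1/\tau$ nonzero entries are not light. Hence $\pi$ has $s=O(r/\epsilon+n^{1+1/r})$ nonzero entries. Apply Lemma \ref{lem:faces} to the $n^{O(s)}$ graphs with at most $s$ edges.
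\end{proof}

For the loss studied in \cite{Soh}, short cycles can be excluded without a penalty.

\begin{proposition}\label{prop:exact}
For $p=q=2$, problem \eqref{eq:gw} can be solved exactly in time $2^{O(n^{4/3})}$.
\end{proposition}

\begin{proof}
Let $Z$ be the direction of a cycle of length $4$ or $6$. It involves at most three points of each space, and these embed isometrically in the plane, say as $x_i$ and $y_k$. Expand $(\|x_i-x_j\|^2-\|y_k-y_l\|^2)^2$. Since $Z$ has zero row and column sums, only the term that involves all four indices contributes to $E(Z)$. Hence
$$
E(Z)=-8\sum_{ijkl}\langle x_i,x_j\rangle\langle y_k,y_l\rangle Z_{ik}Z_{jl}=-8\Big\|\sum_{ik}Z_{ik}x_iy_k^T\Big\|_F^2\le0.
$$
By Lemma \ref{lem:faces}, some optimal coupling has no such cycle in its support. There are $2^{O(n^{4/3})}$ labelled graphs on $2n$ vertices without a $6$-cycle \cite{MorrisSaxton}. They can be listed by backtracking in polynomial time per graph, so Lemma \ref{lem:faces} gives the algorithm.
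\end{proof}

\section{The Gromov-Wasserstein Problem}

We now prove the lower bounds. Steps 1 and 2 provide common tools, Steps 3 to 5 treat errors below $1/n$, and Step 6 treats error $n^{-1/2}$. By a \emph{known constant} we mean a quantity that does not depend on the coupling and that the reduction can compute within $n^{-10}$ in polynomial time.

\medskip
{\bf [Step 1 -- Choosing the distances]:} All our instances are \emph{two-valued}: distinct points are at distance $a$ or $2a$ in $X$, and at distance $b$ or $2b$ in $Y$. The triangle inequality then holds automatically. Define
\begin{align*}
\kappa&:=L(a,2b)+L(2a,b)-L(a,b)-L(2a,2b),\\
\lambda&:=L(a,0)+L(0,2b)-L(a,2b)>0.
\end{align*}

\begin{lemma}\label{lem:ab}
There are rational $a,b\in(0,1/2]$ with $\kappa>0$ and $\lambda/\kappa\le2$, such that $\lambda/\kappa<2$ if $(p,q)\ne(2,1)$, and $\lambda/\kappa<1$ if $q\ge2$.
\end{lemma}

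\begin{proof}
Let $z=2^q\ge2$. If $p\le2$, take $a=b=1/2$. Then $\kappa>0$ and
$$
\frac\lambda\kappa=\frac12\Big[\Big(\frac1{z-1}\Big)^p+\Big(\frac z{z-1}\Big)^p-1\Big].
$$
This is at most $2$, with equality only for $z=p=2$. For $z\ge4$ it is at most $\frac12(\frac13+\frac{16}9-1)<1$.

If $p>2$, take $a=1/2$ and let $b\to0$. Then
$$
\lambda\sim p\,a^{q(p-1)}b^q\,z,\qquad \kappa\sim p\,a^{q(p-1)}b^q\,(z-1)(z^{p-1}-1).
$$
The limit of $\lambda/\kappa$ is strictly less than $z/(z-1)^2$, which is at most $2$, and at most $4/9$ for $z\ge4$.
\end{proof}

Fix such $a,b$, and put
$$
r:=\lfloor\lambda/\kappa\rfloor+2,\qquad \varphi:=(r-1)\kappa-\lambda,\qquad g:=1/(\beta-1)\in\{3,5,9\}.
$$
Then $0<\varphi\le\kappa$. We have $r=2$ when $g=3$, $r\le3$ when $g=5$, and $r=4$ when $g=9$. In every case $2r-1\le g$.

For a two-valued instance let $P_{ij}=1$ if $d_X(i,j)=2a$, and $P_{ij}=0$ otherwise. Define $Q_{kl}$ in the same way from $d_Y$ and $2b$. By the definition of $\kappa$, there are functions $f_1,f_2$ such that
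\begin{equation}\label{eq:split}
L\big(d_X(i,j),d_Y(k,l)\big)=f_1(P_{ij})+f_2(Q_{kl})+\tfrac\kappa2\,\mathbf 1[P_{ij}\ne Q_{kl}]\qquad(i\ne j,\ k\ne l).
\end{equation}
Consequently
\begin{equation}\label{eq:mismatch}
E(\pi)=\text{known constant}+\tfrac\kappa2\,\Mis(\pi)+\mathcal R(\pi),\qquad
\Mis(\pi):=\sum_{P_{ij}\ne Q_{kl}}\pi_{ik}\pi_{jl},
\end{equation}
where $\mathcal R$ is a quadratic form whose coefficients are bounded and vanish unless $i=j$ or $k=l$. If every point has mass at most $\theta$, then all couplings $\pi,\pi'$ satisfy
\begin{equation}\label{eq:R}
|\mathcal R(\pi)|=O(\theta),\qquad |\mathcal R(\pi)-\mathcal R(\pi')|=O(\theta)\,\|\pi-\pi'\|_1.
\end{equation}

\medskip
{\bf [Step 2 -- Enforcing labels]:} In a \emph{labelled} instance every point has a label, and each label has the same total mass in $X$ as in $Y$. Let $\GW_{\rm lab}$ be the minimum of $E$ over the couplings that only match points with equal labels. We can remove labels at the price of a constant factor in the accuracy.

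\begin{lemma}\label{lem:labels}
There is a constant $\theta>0$ with the following property. From a labelled two-valued instance of sufficiently large size $n$, one can construct in time $2^{O(\log^2n)}$ an unlabelled instance of size $n+O(\log n)$ whose value is $\theta^2\,\GW_{\rm lab}$ plus a known constant.
\end{lemma}

\begin{proof}
Let $h=\lceil16\log n\rceil$. We first find a symmetric matrix $W\in\{0,1\}^{h\times h}$ with zero diagonal such that, for an absolute constant $c_1>0$:
\begin{itemize}
\item[(i)] any two rows differ in at least $h/4$ positions;
\item[(ii)] if $\sigma,\sigma'$ are permutations of $[h]$ and $\sigma$ moves at least $h/40$ points, then $W_{uv}\ne W_{\sigma(u)\sigma'(v)}$ for at least $c_1h^2$ pairs $(u,v)$.
\end{itemize}
A random $W$ satisfies (i) with high probability. For (ii), fix $\sigma,\sigma'$ and consider the pairs with $u\ne v$ and $\sigma(u)\notin\{u,v,\sigma'(v)\}$. There are at least $h(h-3)/40$ of them. Each compares two different random bits, and each bit takes part in at most four comparisons. So a seventh of the comparisons can be chosen to use disjoint bits. By Hoeffding's inequality, (ii) fails for $\sigma,\sigma'$ with probability $e^{-\Omega(h^2)}$, and there are only $(h!)^2$ pairs of permutations. Thus $W$ exists, and exhaustive search finds it in time $2^{O(h^2)}$.

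Add $h$ \emph{anchors} to each space. Anchor $u$ has mass $(1-\theta)/h$ and its own new label. Multiply the old masses by $\theta$. For large $n$, all masses are now at most $\theta$. Assign a word in $\{0,1\}^h$ to each label so that any two words differ in at least $h/4$ positions. The anchors receive the rows of $W$. The other words can be chosen greedily, since each word excludes at most a fraction $e^{-h/8}$ of the cube. For a point $i$ and an anchor $u$, let $P_{iu}$ be bit $u$ of the word of the label of $i$, and define $Q_{ku}$ likewise.

A label-preserving coupling matches the anchors identically, and its cost is $\theta^2$ times its cost in the old instance plus a known constant. It remains to show that some optimal coupling preserves labels.

Let $\pi$ put mass $\delta$ on pairs with different labels. Delete this mass to obtain $\pi^\circ$, and add mass $\delta$ inside the label classes to obtain a label-preserving coupling $\pi'$. Only old points contribute to $\Mis(\pi')$, so
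$$
\Mis(\pi')\le\theta^2\qquad\text{and}\qquad\Mis(\pi')\le\Mis(\pi^\circ)+2\theta\delta.
$$

Suppose that $\delta\le1/10$. If $i$ and $k$ have different labels, then $P_{iu}\ne Q_{ku}$ for at least $h/4$ anchors $u$. The entries $\pi_{uu}$ of these anchors sum to at least $(1-\theta)/4-\delta\ge1/10$. Hence $\Mis(\pi)\ge\Mis(\pi^\circ)+\delta/10$.

Suppose that $\delta>1/10$. The restriction of $\pi$ to the anchors has marginals at most $1/h$, mass at least $1-2\theta$, and off-diagonal mass at least $1/10-2\theta\ge1/20$. By adding mass at most $2\theta$, complete it to $1/h$ times a doubly stochastic matrix. By the Birkhoff-von Neumann theorem, that matrix is the mean of a random permutation matrix. This permutation moves at least $h/40$ points with probability at least $1/40$. Applying (ii) to two independent copies gives $\Mis(\pi)\ge c_1/40-4\theta$.

In both cases $\Mis(\pi)-\Mis(\pi')\ge c_2\delta$ for an absolute constant $c_2>0$ and all small $\theta$. By \eqref{eq:mismatch} and \eqref{eq:R}, $E(\pi)-E(\pi')\ge(\kappa c_2/2-O(\theta))\delta$. This is nonnegative if $\theta$ is a small enough constant.
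\end{proof}

\medskip
{\bf [Step 3 -- Placing a graph on a host of large girth]:} For every prime $t$, the following bipartite graphs can be constructed in time polynomial in $t$:
\begin{itemize}
\item a $t$-regular graph of girth at least $8$ with $t^3$ vertices on each side \cite{Wenger};
\item a $(t+1)$-regular graph of girth $12$ with $(t^6-1)/(t-1)$ vertices on each side \cite{Benson};
\item a $t$-regular graph of girth at least $16$ with at most $t^9$ vertices on each side, namely the graph $CD(11,t)$ of \cite{LUW}.
\end{itemize}
Using Bertrand's postulate and disjoint unions, we obtain for every large $m_0$ a \emph{host} $H$. It is bipartite and $D$-regular, has girth at least $4r$, and has $m\in[m_0/2,m_0]$ vertices on each side, where
\begin{equation}\label{eq:host}
D^g\le m=O(D^g).
\end{equation}

\begin{lemma}\label{lem:place}
Let $\G=(\mathcal V,\mathcal E)$ have $M\ge m$ vertices and maximum degree less than $\Delta$. Suppose that $d:=\lceil8M/m\rceil\le D/(16\Delta^2)$. Then one can assign in polynomial time distinct edges $e_u=(i_u,k_u)$ of $H$ to the vertices $u\in\mathcal V$, so that each vertex of $H$ meets at most $d$ of them, and
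\begin{equation}\label{eq:faithful}
uv,\,u'v'\in\mathcal E\ \text{ and }\ (i_u,k_{u'}),(i_v,k_{v'})\in H\quad\Longrightarrow\quad u=u'\text{ and }v=v'.
\end{equation}
\end{lemma}

\begin{proof}
We place the vertices one at a time, maintaining the bound $d$ and two further conditions:
\begin{itemize}
\item[(i)] $(i_u,k_{u'})\notin H$ whenever $u\ne u'$ are within distance two in $\G$;
\item[(ii)] no four distinct vertices $u,v,u',v'$ satisfy the hypothesis of \eqref{eq:faithful}.
\end{itemize}
These imply \eqref{eq:faithful}. Indeed, by (ii) the edges $uv$ and $u'v'$ share a vertex, and then (i) applies both to $u,u'$ and to $v,v'$.

We count how many of the $mD$ edges are forbidden for the next vertex. At most $M\le mD/8$ are already used. At most $2M/d\le m/4$ vertices of $H$ meet $d$ used edges, which forbids at most $mD/4$ edges. Condition (i) forbids at most $2\Delta^2D^2\le mD/8$ edges.

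In (ii) we may assume by symmetry that the new vertex is $v$ or $v'$. If it is $v$, there are at most $\Delta$ choices for $u$, then $Dd$ for $u'$, then $\Delta$ for $v'$, and finally $D^2$ edges $e_v$ with $(i_v,k_{v'})\in H$. The count for $v'$ is the same. So (ii) forbids at most $2\Delta^2dD^3\le D^4/8\le mD/8$ edges. In total fewer than $mD$ edges are forbidden.
\end{proof}

Color $\G$ properly with $\Delta$ colors. Take one copy of the vertex set of $H$ for each color, and move each $e_u$ to the copy for the color of $u$. From now on $i_u,k_u$ denote the endpoints in this copy. We obtain a bipartite graph $S=\{e_u:u\in\mathcal V\}$ on sides $X_0,Y_0$ of size $\Delta m$. It has maximum degree at most $d$ and girth at least $4r$.

\medskip
{\bf [Step 4 -- Recovering the Motzkin-Straus objective]:} Let $a_0=b_0=0$. For $1\le t\le r$, let $(a_t,b_t)=(a,2b)$ if $t$ is odd, and $(a_t,b_t)=(2a,b)$ if $t$ is even. On $X_0$ define
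$$
d_X(i,j):=\begin{cases}
a_t&\text{if $i$ and $j$ are at distance $2t<2r$ in $S$},\\
a_{r-1}&\text{if $(i,j)=(i_u,i_v)$ for some $uv\in\mathcal E$},\\
a_r&\text{otherwise}.
\end{cases}
$$
The first case occurs only within a copy and the second only between different copies, so they do not overlap. Define $d_Y$ on $Y_0$ in the same way from the $b_t$ and the $k_u$. Put
$$
C(x,y):=L(x,y)-L(x,b_r)-L(a_r,y)+L(a_r,b_r),
$$
and let $\hat E$ be the form \eqref{eq:gw} with $C$ in place of $L$. On couplings, $\hat E$ differs from $E$ by a known constant. Note that $C(x,y)=0$ whenever $x=a_r$ or $y=b_r$.

We identify a vector $\bx\in\mathbb R^{\mathcal V}$ with the matrix that has entry $x_u$ at $e_u$ and vanishes outside $S$. Its \emph{marginal vector} $w\in\mathbb R^{X_0\sqcup Y_0}$ lists its row and column sums.

\begin{lemma}\label{lem:identity}
There is an explicit quadratic form $\Psi$ such that every $\bx$ with marginal vector $w$ satisfies
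$$
\hat E(\bx)=\varphi\,\|\bx\|^2+\kappa\,\bx^TA_\G\bx+\Psi(w).
$$
If $w$ and $w'$ have entries in $[0,\omega]$, then $|\Psi(w)-\Psi(w')|=O(d^{2r-3}\omega)\,\|w-w'\|_1$.
\end{lemma}

\begin{proof}
First take two edges of $S$ in different copies. Their coefficient in $\hat E$ vanishes unless their endpoints are $(i_u,i_v)$ in $X_0$ and $(k_{u'},k_{v'})$ in $Y_0$, for some $uv,u'v'\in\mathcal E$. By \eqref{eq:faithful}, the two edges are then $e_u$ and $e_v$. Their coefficient is $C(a_{r-1},b_{r-1})=\kappa$. So these pairs contribute $\kappa\,\bx^TA_\G\bx$.

Now take two edges in the same copy, and write $C_{s,t}=C(a_s,b_t)$. If their coefficient is nonzero, then their endpoints are within distance $2r-2$ in $S$ on both sides. Since the girth is at least $4r$, they are the first and last edges of a unique path $v_0v_1\dots v_\ell$ with $\ell\le2r-1$, and every such path is a shortest path. For $\ell=1$ the two edges coincide, and we take $v_0\in X_0$. If $\ell=2t+1$, the coefficient is $C_{t,t}$. If $\ell=2t$, it is $C_{t,t-1}$ when $v_0\in X_0$ and $C_{t-1,t}$ when $v_0\in Y_0$.

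For a side $Z\in\{X_0,Y_0\}$, define the following sums over all paths $v_0\dots v_\ell$ in $S$ with $v_0\in Z$:
$$
T_\ell^Z=\sum x_{v_0v_1}x_{v_{\ell-1}v_\ell},\qquad
U_\ell^Z=\sum x_{v_0v_1}w_{v_\ell},\qquad
V_\ell^Z=\sum w_{v_0}w_{v_\ell}.
$$
The pairs within copies contribute
\begin{equation}\label{eq:paths}
C_{0,0}T_1^{X_0}+\sum_{t=1}^{r-1}\Big[C_{t,t-1}T_{2t}^{X_0}+C_{t-1,t}T_{2t}^{Y_0}+C_{t,t}\big(T_{2t+1}^{X_0}+T_{2t+1}^{Y_0}\big)\Big].
\end{equation}
Let $Z'$ be the side opposite to $Z$. Summing over the last vertex in $T$, and over the first vertex in $U$, gives
$$
T_1^Z=\|\bx\|^2,\qquad T_{\ell+1}^Z=U_\ell^Z-T_\ell^Z,\qquad U_1^Z=V_0^{Z'},\qquad U_{\ell+1}^Z=V_\ell^{Z'}-U_\ell^{Z'}.
$$
By induction, $T_\ell^Z$ is $(-1)^{\ell-1}\|\bx\|^2$ plus a fixed linear combination of the sums $V_j^{X_0},V_j^{Y_0}$ with $j\le\ell-2$. These sums depend only on $w$, and they make up $\Psi$. The bound on $\Psi$ holds because at most $d^j$ paths of length $j$ start at any vertex.

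Finally, $C_{s,t}=0$ when $s=r$ or $t=r$. So the coefficient of $\|\bx\|^2$ in \eqref{eq:paths} is
$$
\sum_{t=1}^r\big(C_{t-1,t-1}+C_{t,t}-C_{t,t-1}-C_{t-1,t}\big).
$$
Each term is unchanged when $C$ is replaced by $L$. The first equals $-\lambda$ and each of the others equals $\kappa$, so the sum is $\varphi$.
\end{proof}

\medskip
{\bf [Step 5 -- Reducing the stability number to GW]:} To use Lemma \ref{lem:identity} we must keep the coupling on $S$. We add points that reward every edge of $S$ by exactly the same amount, and every other pair by less.

\begin{lemma}\label{lem:probes}
One can construct in polynomial time a set $\mathcal P$ of at most $72m$ \emph{probes}, and signs $\xi_z(v)\in\{\pm1\}$ for $z\in\mathcal P$ and $v\in X_0\sqcup Y_0$, such that
$$
\frac1{|\mathcal P|}\sum_{z\in\mathcal P}\xi_z(i)\xi_z(k)\quad
\begin{cases}=1/d&\text{if }(i,k)\in S,\\ \le8/(9d)&\text{if }(i,k)\in(X_0\times Y_0)\setminus S.\end{cases}
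$$
\end{lemma}

\begin{proof}
Let $K$ be a power of two in $[4m/d,8m/d)$. Since $d^3\le m$, we have $d^2\le K/4$. Write $N(k)$ for the neighborhood of $k\in Y_0$ in $S$. Call a map $\chi:X_0\to[K-1]$ \emph{proper} if it is injective on every $N(k)$. Say that it \emph{separates} $(i,k)$ if $\chi(i)\notin\chi(N(k))$.

Given a list of non-edges, consider all triples $(i,k,j)$ with $(i,k)$ in the list and $j\in N(k)$. Build a proper map one point at a time. At least $K/2$ values are always allowed, and we choose one that creates the fewest new triples with $\chi(i)=\chi(j)$. At most a fraction $2/K$ of the triples end up with this property. Hence $\chi$ separates all but a fraction $2d/K\le m^{-1/3}/2$ of the list. There are at most $(\Delta m)^2\le m^3$ non-edges, so nine proper maps $\chi_1,\dots,\chi_9$ suffice to separate all of them.

Let $\mathsf H$ be a $K\times K$ Hadamard matrix, and let $\mathcal P=[9]\times[d]\times[K]$. For $z=(f,s,t)$ and $i\in X_0$, put $\xi_z(i)=\mathsf H_{t,\chi_f(i)}$. For $k\in Y_0$, put $\xi_z(k)=\mathsf H_{t,\chi_f(j)}$ if $j$ is the $s$-th neighbor of $k$, and $\xi_z(k)=\mathsf H_{t,K}$ if $k$ has fewer than $s$ neighbors. By orthogonality, the average in the statement is $1/(9d)$ times the number of maps that fail to separate $(i,k)$.
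\end{proof}

\begin{proposition}\label{prop:stable}
There is a constant $c>0$ such that the following holds for large $n$ and $\epsilon\ge n^{-3}$. Let $\G$ have $M$ vertices and maximum degree less than $\Delta$, where
$$
n\le M\le c\,n^\beta/\Delta^4.
$$
Then $1/\alpha(\G)$ can be estimated within $O(\epsilon)$ in time $n^{O(n)}$, given an oracle that solves instances of size $n$ with error $\epsilon$.
\end{proposition}

\begin{proof}
Take a host with $m_0=\lfloor n/(200\Delta)\rfloor$. This is large, because $\Delta\le n^{1/12}$. By \eqref{eq:host},
\begin{equation}\label{eq:d}
d\le9M/m=O(c)\,D/\Delta^2.
\end{equation}
So Lemma \ref{lem:place} applies if $c$ is small, and we carry out the constructions above.

A \emph{load vector} assigns an integer in $[0,d]$ to each point of $X_0\sqcup Y_0$, with the same total $s\ge M/\Delta$ on both sides. There are $n^{O(n)}$ load vectors, and we build one instance for each. Let $w$ be the load vector divided by $s$. Its entries are at most $d\Delta/M\le9\Delta/m$.

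Give the points of $X_0$ and $Y_0$ the masses $w/2$ and one common label. Add the probes to both spaces, each with mass $1/(2|\mathcal P|)$ and its own label. Distinct probes are at distance $a$ in $X$ and $b$ in $Y$. The distance from a probe $z$ to a point $v$ of $X_0$ or $Y_0$ takes the larger of its two possible values exactly when $\xi_z(v)=1$.

A label-preserving coupling is determined by a coupling $\pi$ of $X_0$ and $Y_0$ with marginal vector $w$. Let $\delta$ be the mass of $\pi$ outside $S$. By \eqref{eq:split}, the loss between $(i,k)$ and a probe $(z,z)$ is $-\frac\kappa4\xi_z(i)\xi_z(k)$, plus terms whose total is fixed by the marginals. So by Lemma \ref{lem:probes} the cost is at least
\begin{equation}\label{eq:cost}
\text{known constant}+\frac14\hat E(\pi)+\frac{\kappa\,\delta}{72d},
\end{equation}
with equality when $\delta=0$.

Let $\bx$ be the restriction of $\pi$ to $S$, and put $\eta=\Delta^2d^{g-1}/m$. For each $i\in X_0$, only $O(d^{2r-2}+\Delta d)=O(\Delta d^{g-1})$ points $j$ have $d_X(i,j)\ne a_r$. These points have total weight $O(\eta)$, and therefore $\hat E(\pi)\ge\hat E(\bx)-O(\eta\delta)$. The marginal vector of $\bx$ is entrywise at most $w$ and lies at $\ell_1$-distance $2\delta$ from $w$. Lemma \ref{lem:identity}, the inequality $\kappa\ge\varphi$ and \eqref{eq:ms} now give
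$$
\hat E(\pi)\ \ge\ \frac{\varphi(1-\delta)^2}{\alpha(\G)}+\Psi(w)-O(\eta\delta)\ \ge\ \frac\varphi{\alpha(\G)}+\Psi(w)-O(\eta\delta).
$$
The last step uses $1/\alpha(\G)\le\Delta/M\le\eta$. By \eqref{eq:host} and \eqref{eq:d} we have $\eta=O(c/d)$. So for small $c$, the last term of \eqref{eq:cost} outweighs $O(\eta\delta)$. Since $\Psi(w)$ is known, every load vector satisfies
\begin{equation}\label{eq:value}
\GW_{\rm lab}-\text{known constant}\ \ge\ \frac{\varphi}{4\alpha(\G)}.
\end{equation}

Now let $I$ be a maximum stable set. The degrees of the graph $\{e_u:u\in I\}$ form a load vector, because $|I|\ge M/\Delta$. For this load vector, the uniform distribution on these edges is a coupling with $\delta=0$. By Lemma \ref{lem:identity} it attains equality in \eqref{eq:value}.

Hence the minimum of the left side of \eqref{eq:value} over all load vectors is exactly $\varphi/(4\alpha(\G))$. Lemma \ref{lem:labels} turns each labelled instance into an unlabelled one of size at most $(\Delta+72)m+O(\log n)\le n$, and the oracle then determines $\GW_{\rm lab}$ within $O(\epsilon)$.
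\end{proof}

\medskip
{\bf [Step 6 -- Reducing Max-Cut to GW with error $n^{-1/2}$]:} For larger errors we need a different encoding. Each point stores $\Theta(\log n)$ bits through the choice of its partner. Each bit is spread over many distances by the following sign vectors. For $z\in\{\pm1\}^{2D}$ write $\rho(z)=\frac1D\sum_{i=1}^Dz_{2i-1}z_{2i}$. In this step $D$ is a new parameter, unrelated to the host.

\begin{lemma}\label{lem:signs}
For every rational $\tau\in(0,1/2]$ there is an integer $J$ such that, for all large $D$, one can find in time $2^{O(D)}$ vectors $s_1,\dots,s_{JD}\in\{\pm1\}^{2D}$ with
$$
\frac1{JD}\sum_{h=1}^{JD}|\langle s_h,z\rangle|=c_*\sqrt D\,\Big(1-\frac\tau2\rho(z)+O(\tau^2)\Big)\qquad\text{for all }z\in\{\pm1\}^{2D}.
$$
Here $c_*>0$ and the implied constant are absolute.
\end{lemma}

\begin{proof}
Draw $s$ with independent pairs $(s_{2i-1},s_{2i})$, each consisting of two uniform signs with correlation $-\tau$. Then $\langle s,z\rangle$ is a sum of $D$ independent centered variables bounded by $2$, and its variance is $2D(1-\tau\rho(z))\ge D$. The Berry-Esseen theorem in Wasserstein distance gives
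$$
\mathbb E|\langle s,z\rangle|=c_*\sqrt{D(1-\tau\rho(z))}+O(1),
$$
which has the required form once $D\ge\tau^{-4}$.

The variable $|\langle s,z\rangle|/\sqrt D$ is subgaussian with an absolute constant. So the mean of $JD$ independent copies deviates from its expectation by more than $\tau^2$ with probability $e^{-\Omega(\tau^4JD)}$. For large $J$ this is less than $4^{-D}$, and a union bound over $z$ shows that the vectors exist.

To find them, fix one vector at a time so as to minimize the conditional expected number of failing $z$. There are $4^D$ candidates and $4^D$ vectors $z$. Each conditional probability concerns a sum of independent integers of size $O(D)$, and dynamic programming computes it in polynomial time.
\end{proof}

\begin{proposition}\label{prop:cut}
Fix $\Delta$ and $\zeta>0$. The maximum cut of an $N$-vertex graph of maximum degree at most $\Delta$ can be estimated within $\zeta N$ in time $2^{o(N)}$, given an oracle that solves instances of size $n$ with error $n^{-1/2}$, where $n\log n=\Theta(N)$.
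\end{proposition}

\begin{proof}
Let $D$ be the least integer with $k^2D\ge N$, where $k=\lceil(\log D)/(8\Delta)\rceil$, and put $\ell=2\Delta k$. Discard isolated vertices and split the edges into $2\Delta$ matchings. Pad each matching to exactly $k^2D$ edges by adding disjoint edges on new vertices. This changes the maximum cut by a known amount. The new graph $\G=(\mathcal V,\mathcal E)$ has $|\mathcal E|=2\Delta k^2D\le4\Delta N$ for large $N$.

Cut each matching into $k$ \emph{bundles}, each consisting of $k$ \emph{blocks} of $D$ edges. There are $\ell$ bundles in all. For $z\in\{\pm1\}^{\mathcal V}$ and a block $B$, let $z_B\in\{\pm1\}^{2D}$ list the signs at the endpoints of its edges, edge by edge. With further signs $y_{B,h}$, define
$$
F(z,y):=\sum_B\sum_{h=1}^{JD}y_{B,h}\langle s_h,z_B\rangle.
$$
We have $\sum_BD\rho(z_B)=|\mathcal E|-2\,\mathrm{cut}(z)$, so Lemma \ref{lem:signs} gives
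$$
\max F=c_*J\sqrt D\,\Big((1-\tfrac\tau2)|\mathcal E|+\tau\,\mathrm{maxcut}(\G)+O(\tau^2|\mathcal E|)\Big).
$$
Fix $\tau$ small in terms of $\zeta$ and $\Delta$. It then suffices to estimate $\max F$ within $o(k^2D^{3/2})$.

\emph{Grouping the variables.} For each bundle and each $h$, the $k$ variables $y_{B,h}$ with $B$ in that bundle form a \emph{right group}. Its label is the bundle. There are $\ell JD$ right groups.

The \emph{type} of a vertex is the set of blocks that cover it. There are at most $(\ell k+1)^\Delta$ types. Two vertices \emph{clash} if some bundle covers both. This depends only on their types, and vertices of equal type clash. Choose a maximal clash-free set among the remaining vertices. Remove it, and keep removing sets with exactly the same types until one of these types is exhausted. Then start again. The removed sets are the \emph{left groups}, and the label of a left group is its set of types.

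Each round exhausts a type, so there are $k^{O(1)}$ labels. Each left group is maximal at the time of its removal, and each vertex clashes with fewer than $\ell D$ others, so there are at most $\ell D$ left groups. The total number of groups is thus $n_0=\Theta(kD)$, and $n_0\log n_0=\Theta(N)$.

Order each left group by type and each right group by block. After padding, an assignment to a group $u$ is a word $\omega_u\in\{\pm1\}^\ell$. Call a pair $(u,v)$ of a left and a right group \emph{active} if the bundle of $v$ covers a vertex of $u$. That vertex is unique, and so is the block of the bundle that covers it. Therefore
$$
F=\sum_{(u,v)\text{ active}}\sigma_{uv}\,\omega_u[i]\,\omega_v[j],\qquad\sigma_{uv}\in\{\pm1\},
$$
where activity and the positions $i,j$ depend only on the labels of $u$ and $v$.

\emph{The instances.} Let $X$ be the set of groups, with the uniform measure. Put $P_{uv}=P_{vu}=1$ exactly when $(u,v)$ is active and $\sigma_{uv}=1$. Let $Y$ be a copy of $X$ with the same labels, in which each point $u$ also carries a word $\omega'_u$. Put $Q_{uv}=Q_{vu}=1$ exactly when $(u,v)$ is active and $\omega'_u[i]\,\omega'_v[j]=1$. Up to reordering, $Y$ is determined by the number of points with each label and word. There are $k^{O(1)}2^\ell=n_0^{1/4+o(1)}$ such numbers. So there are $2^{o(n_0)}$ choices of $Y$, and we try all of them.

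Given a label-preserving coupling $\pi$, let each $u\in X$ independently draw a partner from its normalized row of $\pi$, and let $\omega_u$ be the word of that partner. If $T$ is the number of active pairs, then
$$
n_0^2\,\Mis(\pi)=T-\mathbb EF\ \ge\ T-\max F.
$$
Equality holds when the words of $Y$ form an optimal assignment and $\pi$ is the identity coupling. By \eqref{eq:mismatch} and \eqref{eq:R},
$$
\min_Y\big(\GW_{\rm lab}-\text{known constant}\big)=\frac\kappa{2n_0^2}(T-\max F)+O(1/n_0).
$$
Apply Lemma \ref{lem:labels} and the oracle, with $n=n_0+O(\log n_0)$. This determines $\max F$ within $O(n_0^{3/2})=O(k^{3/2}D^{3/2})$, which is $o(k^2D^{3/2})$. The time used is $2^{O(D)+o(n_0)}=2^{o(N)}$.
\end{proof}

\medskip
{\bf [Step 7 -- The running time bounds]:} We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Fix rational $p,q\ge1$ and $\gamma\ge1/2$. Consider solving instances of \eqref{eq:gw} of size $n$ with error $n^{-\gamma}$. There is a constant $c'>0$ such that the following hold.
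\begin{itemize}
\item[(a)] If $\gamma<1$, time $n^{O(n)}$ suffices. For every $\gamma\ge1/2$, time $n^{c'n}$ does not suffice under Gap-ETH.
\item[(b)] If $1<\gamma<\beta$, time $n^{O(n^\gamma)}$ suffices, and time $n^{c'n^\gamma}$ does not suffice under Gap-ETH.
\item[(c)] If $\gamma\ge\beta$, time $2^{c'n^\beta}$ does not suffice under Gap-ETH. If $\gamma\ge3$, the same holds under ETH. For $p=q=2$ this is tight, as the exact value can be computed in time $2^{O(n^{4/3})}$.
\end{itemize}
The lower bounds hold even when each space has only two distinct nonzero distances.
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem \ref{thm:upper} with $r=\lceil\log n\rceil$ in (a), and with a constant $r\ge1/(\gamma-1)$ in (b). The first choice also gives time $n^{O(n\log n)}$ at $\gamma=1$. The upper bound in (c) is Proposition \ref{prop:exact}. The lower bound in (a) follows from Proposition \ref{prop:cut} and (H3).

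For the other lower bounds, take a formula with $N$ clauses as in (H1) or (H2). Split the clauses into $s=\lceil N/k\rceil$ parts of at most $k$ clauses. We may assume that each part is satisfiable. Let $\G$ have one vertex for each part and each satisfying assignment to the variables of that part. Join two vertices when their assignments disagree on a common variable. Then $s\le M\le8^ks$, and we can take $\Delta=O(k8^k)$.

A stable set has at most one vertex from each part, and it extends to an assignment that satisfies all the parts it meets. So $\alpha(\G)=s$ if the formula is satisfiable. Otherwise $\alpha(\G)\le s-1$, and under the promise of (H2) we have $\alpha(\G)\le s-\zeta N/k\le(1-\zeta/2)s$. The values of $1/\alpha(\G)$ in the two cases thus differ by at least $1/s^2$, and by at least $\zeta/(2s)$ under the promise.

For (b), fix $\delta>0$ with $\gamma+16\delta<\beta$, and a small constant $c''>0$. Let $n$ be least with $c''kn^\gamma\ge N$, where $k=\lceil\delta\log n\rceil$. Then $s\sim c''n^\gamma$ and $N=\Theta(n^\gamma\log n)$. For large $N$ we have $M\ge n$ and $M\Delta^4\le n^{\gamma+15\delta+o(1)}\le cn^\beta$. Proposition \ref{prop:stable} estimates $1/\alpha(\G)$ within $O(n^{-\gamma})$, which separates the two cases if $c''$ is small. The reduction takes time $n^{O(n)}=2^{o(N)}$. So an algorithm with running time $n^{c'n^\gamma}$ would contradict (H2) for small $c'$.

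For (c), take $k=1$, so that $\Delta=O(1)$, and let $n$ be least with $c''n^\beta\ge N$. Proposition \ref{prop:stable} applies if $c''$ is small, and again $n^{O(n)}=2^{o(N)}$. Under the promise of (H2), error $n^{-\beta}$ separates the two cases for small $c''$. Without the promise, error $n^{-3}$ separates them, because $s^2=O(n^{8/3})$. The two claims follow from (H2) and (H1) respectively.
\end{proof}

\subsection{Relation to prior work}

The closest earlier results are the NP-Hardness theorems of \cite{BGP,Soh}. The reduction in \cite{Soh} uses Euclidean distance matrices, for which the objective is concave. Vayer \cite{Vayer} explains how such concavity yields sparse optimal couplings, and gives examples where no permutation is optimal without it. Proposition \ref{prop:exact} applies the same concavity to three points at a time. Lemma \ref{lem:identity} works in the opposite direction: it produces a strictly convex term on a large face of $\Pi(\mu,\nu)$, which lets an optimal coupling hold far more information than a permutation.

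Several of our tools are borrowed. Rounding along alternating cycles is used for the QAP in \cite{AFK}. The graph in the proof of Theorem \ref{thm:main} is that of Feige, Goldwasser, Lov\'asz, Safra and Szegedy \cite{FGLSS}. Storing $\log n$ bits per point and guessing multiplicities follows Cygan et al.\ \cite{Cygan}, whose lower bound concerns exact computation. Lemma \ref{lem:labels} adapts to couplings the robustly self-ordered graphs of Goldreich and Wigderson \cite{GoWi}, and marker vertices serve a similar purpose in \cite{BGG}. Lemma \ref{lem:signs} is a form of the random embedding of $\ell_2$ into $\ell_1$, which Regev and Rosen \cite{RR} used in hardness reductions. Finally, for free games, conditional lower bounds that track the additive error were proved by Aaronson, Impagliazzo and Moshkovitz \cite{AIM} and by Golowich \cite{Golowich}.

\end{document}
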